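\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\VLC}{\mathrm{VLC}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
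\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}

\title{The Exact Local Minimax Regret of Active Learning\\ in Multi-group Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner divides $T$ samples adaptively among $d$ groups with unknown variances and is charged $\max_k\sigma_k^2/n_k$. For every finite-variance hypothesis class, we prove a local minimax lower bound $(\cC-o(1))/\sqrt T$ on the normalized regret. The constant $\cC$ is an explicit Gaussian functional of the oracle allocation and of the Variance Local Curvature of Aznag, Cummings, and Elmachtoub. A three-batch policy attains this constant for Gaussian, Laplace, Gamma, Bernoulli, and general $[0,1]$-valued arms. We also prove finite-budget bounds that match up to constants. They show that the Gaussian minimax regret has order $\sqrt{d\log d/T}$ for all $T\gtrsim d\log d$, where the known bounds were $\sqrt{d/T}$ and $\sqrt{d\log T/T}$. Under a bound on the $q$-th standardized moment, $2<q\le4$, the order is $(d\log d/T)^{1-2/q}$. The earlier general lower bound is thus too small by a factor $\sqrt{\log d}$ on balanced instances. We show that on very unbalanced instances it cannot hold as stated.
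\end{abstract}

\noindent\textbf{Keywords:} active learning, multi-armed bandits, local minimax bounds, exact constants.

\section{Introduction}

When several group means must be estimated equally well from one budget, each group should be sampled in proportion to its variance. The variances are rarely known, so a survey or an experiment has to learn them as it runs. Existing upper and lower bounds on the cost of this learning differ by factors that grow with the budget. This paper determines the cost.

\paragraph{Model.} We use the model of \citet{ACE26}. A known class $\cH$ consists of distributions on $\R$ with finite positive variance. An unknown instance $D\in\cH^d$, $d\ge2$, has standard deviations $\sigma(D)=(\sigma_1(D),\dots,\sigma_d(D))$. A policy $\pi$, which may be randomized, makes $T$ pulls. Each pull selects an arm based on the past and returns an independent draw from that arm. If arm $k$ receives $n_k$ pulls, the risk and its oracle value are
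\[
R(n;\sigma)=\max_{k}\frac{\sigma_k^2}{n_k},\qquad R^\star(\sigma)=\frac{\|\sigma\|_2^2}{T},
\]
and the normalized regret is
\begin{equation}\label{eq:regret}
\Reg(\pi,D)=\E\left[\frac{R(n;\sigma(D))}{R^\star(\sigma(D))}-1\right].
\end{equation}

\paragraph{Local neighborhoods.} Let $\sigma$ be the standard deviation vector of some instance, and put
\[
\lambda_k=\sigma_k^2/\|\sigma\|_2^2,\qquad \nu_k=\min\{\lambda_k,1-\lambda_k\}.
\]
Thus $\lambda$ is the oracle allocation. Write $\lambda(D)$ for the oracle allocation of $D$. For $\rho\in(0,1)$ define
\[
\cH_\rho=\{D\in\cH^d:\|\lambda(D)/\lambda-\one\|_2\le\rho\},\qquad
\cB_\rho=\{D\in\cH^d:\|\sigma^2(D)/\sigma^2-\one\|_\infty\le\rho\},
\]
and $\cG_\rho=\cH_\rho\cap\cB_\rho$. The first set is the neighborhood of \citet{ACE26}. The second also localizes the overall scale.

\paragraph{Local minimax value.} For a set $\cG$ of instances let
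\[
\cV_T(\cG)=\inf_\pi\sup_{D\in\cG}\Reg(\pi,D).
\]
\citet{ACE26} study the value $\cV_{\rho,\tau}(\sigma)$ obtained when $\cG=\cH_\rho$ and the infimum is restricted to permutation-invariant policies with regret at most $\tau$ on $\cH_\rho$. Since $\cV_{\rho,\tau}(\sigma)\ge\cV_T(\cG_\rho)$, our lower bounds on $\cG_\rho$ apply to their value for every $\tau$.

\paragraph{Benchmark and notion of sharpness.} The main theorem of \citet[Theorem 2.1]{ACE26} states that, for $\rho\gtrsim\sqrt{d/T}$,
\begin{equation}\label{eq:old}
\cV_{\rho,\tau}(\sigma)\ge C\,(1-\epsilon(\rho,\tau))\sqrt{\frac dT}\sqrt{\sum_k\frac{\Het_k}{\VLC_\rho(\sigma_k\mid\cH)}},
\qquad \Het_k=\lambda_k\Bigl(1-\frac{\lambda_k^2}{\|\lambda\|_2^2}\Bigr).
\end{equation}
Here $C>0$ is universal, $\epsilon(\rho,\tau)\to0$ as $(\rho,\tau)\to0$, and $\VLC$ is the curvature recalled in Section~\ref{sec:main}. We ask for a bound that is \emph{exact}, meaning that its ratio to the guarantee of some policy tends to one as $T\to\infty$ and then $\rho\to0$.

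\subsection{Our Contributions}

\begin{enumerate}
\item \textit{A sharper lower bound for every class.} Theorem~\ref{thm:main} gives an asymptotic lower bound with an explicit constant, and a version valid for all $d$, $T$ and $\rho$. Neither restricts the policy. On balanced instances the constant exceeds that of \eqref{eq:old} by a factor of order $\sqrt{\log d}$ (see Section~\ref{sec:main}).

\item \textit{Exactness for smooth classes.} Theorem~\ref{thm:exact} shows that the constant is attained whenever the variance can be estimated efficiently. This covers every family tabulated by \citet{ACE26}, and the class of all distributions on $[0,1]$ (see Section~\ref{sec:smooth}).

\item \textit{Minimax rates at finite budgets.} Theorem~\ref{thm:finite} and Corollary~\ref{cor:rates} give the worst-case rate jointly in $d$ and $T$, including for heavy-tailed classes on which the rate in $T$ is slower than $T^{-1/2}$. The same upper bound yields a counterexample to \eqref{eq:old} (see Sections~\ref{sec:finite} and~\ref{sec:gap}).
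\end{enumerate}

\subsection{Related Work}

The problem originates with \citet{AGS10}, for bounded arms, and \citet{CLGMA11}, for sub-Gaussian arms. Those papers bound the largest mean squared error, which places the expectation inside the maximum. Our results concern criterion \eqref{eq:regret}, studied by \citet{ACE23,ACE25,ACE26}.

For Gaussian and exponential arms, the best upper bound we know is that of Variance-UCB \citep{ACE25}, with leading term $2\sqrt3\sum_k\sqrt{\lambda_k\log T/T}$. \citet{WZL25} analyze staged policies that need no separate exploration, and their bounds also contain $\sqrt{\log T}$. The first lower bounds are due to \citet{ACE23}, for Gaussian arms. \citet{ACE26} introduced the local formulation and the curvature, and asked what happens when the Kullback--Leibler divergence is not quadratic in the variance. To our knowledge, neither the exact constant nor the factor $\sqrt{\log d}$ was known.

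Several of our tools come from elsewhere. The Gaussian functional is due to \citet{F75}; see \citet{vH25} for a recent account. The finite-budget lower bound is an asymmetric form of the method of \citet{A83}, which \citet{LKJPY26} apply to the error of mean estimates under a budget. It uses the standard fact that bandit sampling preserves independence of the posterior across arms \citep[e.g.,][]{SRR19}. Lemma~\ref{lem:sep} is a centered relative of ex-ante prophet inequalities \citep{LS18}, and its proof borrows the device of scanning in one order and in the reverse order \citep{ADK21,MMS25}. The asymptotic lower bound follows the H\'ajek--Le Cam method \citep{vdV98}. Our policies build on three-stage sampling \citep{H81} and on the median of means, as used for heavy-tailed bandits by \citet{BCL13}.

\subsection{Paper Structure and Notation}

\paragraph{Paper structure.} Section~\ref{sec:main} states the lower bounds and Section~\ref{sec:upper} the matching upper bounds. Section~\ref{sec:outline} explains the ideas. The appendices contain complete proofs.

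\paragraph{Notation.} Products, ratios and powers of vectors are coordinatewise. The set $\Delta_d^\circ$ consists of the probability vectors with positive entries, and $t_\pm=\max\{\pm t,0\}$. The vector $Z$ is standard Gaussian in $\R^d$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, $\cI=\varphi\circ\Phi^{-1}$. Logarithms are natural. Constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, are universal unless stated otherwise.

\section{The Allocation Constant and Main Theorem}\label{sec:main}

\begin{definition}[Variance Local Curvature; \citealp{ACE26}]\label{def:vlc}
$\VLC_\rho(\sigma_k\mid\cH)$ is the infimum of the numbers $v$ for which $\cH$ contains a measurable family $(P_u)_{|u|\le\rho}$ with
\[
\Var(P_u)=(1+u)\sigma_k^2,\qquad \KL(P_u\|P_{u'})\le v\,(u-u')^2\quad\text{for all }u,u'.
\]
It is $+\infty$ if there is no such $v$. It is nondecreasing in $\rho$, and its limit as $\rho\downarrow0$ is $\VLC(\sigma_k\mid\cH)$. We abbreviate $V_k=\VLC_\rho(\sigma_k\mid\cH)$.
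\end{definition}

\begin{definition}[Allocation constant]
For $\lambda\in\Delta_d^\circ$ and $s\in[0,\infty)^d$, let
\begin{equation}\label{eq:F}
\cF(\lambda,s)=\min_{b\in\R^d}\Bigl\{\E\max_k(s_kZ_k-b_k)+\langle\lambda,b\rangle\Bigr\}.
\end{equation}
The allocation constant is $\cC_\rho(\sigma)=\cF(\lambda,s)$ with $s_k=(2\lambda_kV_k)^{-1/2}$. It is $+\infty$ if some $V_k=0$. We define $\cC(\sigma)$ in the same way from $\VLC(\sigma_k\mid\cH)$.
\end{definition}

Here $s_k/\sqrt T$ is the relative standard error of an efficient variance estimate based on $\lambda_kT$ samples. The vector $b/\sqrt T$ is a list of safety margins, and $\langle\lambda,b\rangle/\sqrt T$ is the share of the budget that they use. By Kantorovich duality, $\cF(\lambda,s)$ is Fernique's functional, the largest value of $\E[s_JZ_J]$ over random indices $J$ with law $\lambda$. We will need only \eqref{eq:F}. Up to a factor of two, it has a closed form.

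\begin{lemma}[Closed form]\label{lem:closed}
We have $\frac12\sum_ks_k\cI(\lambda_k)\le\cF(\lambda,s)\le\sum_ks_k\cI(\lambda_k)$. Consequently,
\begin{equation}\label{eq:order}
\cC_\rho(\sigma)\asymp\sum_{k=1}^d\nu_k\sqrt{\frac{\log(1/\nu_k)}{\lambda_kV_k}}.
\end{equation}
\end{lemma}

\begin{remark}[Examples]\label{rem:ex}
\emph{(i) Equal variances.} If all $\sigma_k$ are equal, with common curvature $V\in(0,\infty)$, then $b=0$ is optimal by symmetry and convexity. Hence
\[
\cC_\rho(\sigma)=\sqrt{\frac d{2V}}\;\E\max_kZ_k\sim\sqrt{\frac{d\log d}{V}}\qquad(d\to\infty).
\]
\emph{(ii) Two arms.} Here \eqref{eq:F} is a one-dimensional quantile problem with value $\cI(\lambda_1)\sqrt{s_1^2+s_2^2}$. For two Gaussian arms of equal variance, $\cC(\sigma)=2/\sqrt\pi$.
\end{remark}

\subsection{Main Result}

The finite-budget statement has a free parameter $m\ge1$, which is roughly the number of arms that the adversary perturbs. Put
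\[
\ell_k=\min\{1+\log m,\ \log(1/\nu_k)\},\qquad
\rho_m=\frac{\rho}{\sqrt{d\min\{1,m\|\lambda\|_2^2\}}}\le\rho .
\]

\begin{theorem}[Local minimax lower bound]\label{thm:main}
Let $\cH$ be any class, let $\sigma$ be the standard deviation vector of an instance, and let $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] $\displaystyle\liminf_{T\to\infty}\sqrt T\,\cV_T(\cG_\rho)\ \ge\ \cC_\rho(\sigma)$.
\item[(b)] For every $T\ge1$ and every real $m\ge1$,
\[
\cV_T(\cG_\rho)\ \ge\ \frac1{1250}\sum_{k=1}^d\nu_k\min\Biggl\{\rho_m,\ \sqrt{\frac{\ell_k}{\lambda_kV_kT}}\Biggr\}.
\]
The same bound holds for $\cV_T(\cB_\rho)$ with $\rho$ in place of $\rho_m$.
\end{enumerate}
\end{theorem}

By \eqref{eq:order}, an arm with $\lambda_k\le1/2$ contributes
\[
\underbrace{\lambda_k}_{\text{share of the budget}}\cdot
\underbrace{(\lambda_kV_kT)^{-1/2}}_{\text{standard error}}\cdot
\underbrace{\sqrt{\log(1/\lambda_k)}}_{\text{safety factor}}
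\]
to the regret. The last factor comes from an asymmetry. Undersampling the arm by a small fraction $r$ costs about $r$, whereas oversampling it by the same fraction costs about $\lambda_kr$. The learner should therefore undersample it with probability only about $\lambda_k$.

\subsection{Discussions}

\paragraph{Resolution.} Part (b) shows how the logarithm appears as the neighborhood grows. Take equal variances and $m=\rho\sqrt{VT/d}$. Then $\rho_m\ge\rho/\sqrt m=\sqrt{md/(VT)}$ and $\ell_k\le m$, which gives the following.

\begin{corollary}[Balanced instances]\label{cor:bal}
Suppose all $\sigma_k$ are equal, with common curvature $V\in(0,\infty)$ at radius $\rho$. If $\rho\ge\rho^\star:=\sqrt{d/(VT)}$, then
\[
\cV_T(\cG_\rho)\ge\frac1{1250}\sqrt{\frac{d}{VT}\,\min\Bigl\{\log d,\ 1+\log\frac{\rho}{\rho^\star}\Bigr\}}.
\]
\end{corollary}

At $\rho=\rho^\star$ this has the order of \eqref{eq:old}. No logarithm can be gained there, since the fixed allocation $\lambda$ has regret $O(\rho+d/T)$ on $\cH_\rho$ for $T\ge2d$. For any fixed $\eta>0$, the full factor $\sqrt{\log d}$ is present once $\rho\ge d^{\eta}\rho^\star$.

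\paragraph{Beyond quadratic curvature.} Part (b) follows from a statement that needs only two distributions per arm.

\begin{proposition}[Two distributions per arm]\label{prop:pairs}
Fix $m\ge1$. Let $P_k,Q_k$ have variances $\sigma_k^2$ and $(1+r_k)\sigma_k^2$, where $0\le r_k\le1/2$. Assume that
\[
\KL(P_k\|Q_k)\le\frac{\ell_k}{6\lambda_kT}\quad\text{if }\lambda_k\le\tfrac12,\qquad
\KL(Q_k\|P_k)\le\frac{\ell_k}{6\lambda_kT}\quad\text{if }\lambda_k>\tfrac12 .
\]
For $x\in\{0,1\}^d$, let arm $k$ of $D^x$ have law $P_k$ if $x_k=0$ and law $Q_k$ if $x_k=1$. Then every policy satisfies
\[
\max_{\|x\|_1\le12m}\Reg(\pi,D^x)\ \ge\ \frac1{250}\sum_k\nu_kr_k .
\]
\end{proposition}

Any relation between divergence and variance can be inserted here. Corollary~\ref{cor:rates} shows that the resulting bound has the right order for a range of non-quadratic power laws.

\section{Matching Upper Bounds}\label{sec:upper}

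\subsection{The Exact Constant for Smooth Classes}\label{sec:smooth}

\begin{assumption}[Efficient variance estimation]\label{as:eff}
There are an open set $\Theta\subset(0,\infty)$, a continuous function $w:\Theta\to(0,\infty)$, and estimators $\hat\theta_n$ based on $n$ independent draws, such that the following hold for every $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] Let $n_j\to\infty$ and $P_j\in\cH$ with $\Var(P_j)\to\theta$. Under $P_j$, the variables $\xi_j=\sqrt{n_j}\,(\hat\theta_{n_j}/\Var(P_j)-1)$ satisfy $\limsup_j\E\xi_j^2<\infty$, and each subsequential limit in law is a centered Gaussian with variance at most $w(\theta)$.
\item[(ii)] $2w(\theta)\,\VLC(\sqrt\theta\mid\cH)\le1$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:examples}
Assumption~\ref{as:eff} holds for the classes in Table~\ref{tab}.
\end{lemma}

\begin{table}[h]
\centering
\begin{tabular}{llll}
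\toprule
Class $\cH$ & $\Theta$ & $\hat\theta_n$ & $w(\theta)$\\
\midrule
Gaussian & $(0,\infty)$ & $\frac1n\sum_i(X_i-\bar X)^2$ & $2$\\[2pt]
Laplace & $(0,\infty)$ & $2\bigl(\frac1n\sum_i|X_i-\bar X|\bigr)^2$ & $4$\\[2pt]
Gamma with shape $\gamma$ (exponential if $\gamma=1$) & $(0,\infty)$ & $\bar X^2/\gamma$ & $4/\gamma$\\[2pt]
Bernoulli, or all distributions on $[0,1]$ & $(0,1/4)$ & $\frac1n\sum_i(X_i-\bar X)^2$ & $(1-4\theta)/\theta$\\
\bottomrule
\end{tabular}
\caption{Classes for which the lower bound is exact.}\label{tab}
\end{table}

\paragraph{Allocation rule.} Let $\delta=T^{-1/10}$. The policy $\pi_T$ uses three batches.
\begin{enumerate}
\item Pull each arm $n_0=\lceil\delta T/d\rceil$ times and compute estimates $\tilde\theta_k$. Put $\tilde\lambda=\tilde\theta/\|\tilde\theta\|_1$ and $\tilde s_k=(w(\tilde\theta_k)/\tilde\lambda_k)^{1/2}$. Among the minimizers in \eqref{eq:F} at $(\tilde\lambda,\tilde s)$ with smallest entry $0$, let $\tilde b$ be the lexicographically first.
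\item Pull arm $k$ another $n_k'=\lfloor(1-4\delta)\tilde\lambda_kT\rfloor-n_0$ times. Compute $\hat\theta_k$ from these new draws alone.
\item Put $W_k=\hat\theta_k(1+\tilde b_k/\sqrt T)$ and $\hat a=W/\|W\|_1$. Bring the count of arm $k$ up to $\lfloor T\hat a_k\rfloor$.
\end{enumerate}
Leftover pulls go to arm $1$. If an instruction cannot be carried out, all remaining pulls go to arm $1$.

\begin{theorem}[Exact local minimax regret]\label{thm:exact}
Let Assumption~\ref{as:eff} hold and let $\sigma^2\in\Theta^d$. Then $\cC(\sigma)=\cF(\lambda,s)$ with $s_k=(w(\sigma_k^2)/\lambda_k)^{1/2}$. For every sequence of instances with $\sigma(D_T)\to\sigma$,
\[
\limsup_{T\to\infty}\sqrt T\,\Reg(\pi_T,D_T)\le\cC(\sigma).
\]
Moreover,
\begin{equation}\label{eq:exact}
\lim_{\rho\downarrow0}\liminf_{T\to\infty}\sqrt T\,\cV_T(\cG_\rho)
=\lim_{\rho\downarrow0}\limsup_{T\to\infty}\sqrt T\,\cV_T(\cG_\rho)=\cC(\sigma).
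\end{equation}
For the Gaussian, Laplace and Gamma classes, \eqref{eq:exact} also holds with $\cV_{\rho,\tau}(\sigma)$ in place of $\cV_T(\cG_\rho)$, for every $\tau>0$.
\end{theorem}

The policy is not told $\sigma$ or $\rho$, so it is locally optimal at all these points at once.

\subsection{Finite Budgets and Heavy Tails}\label{sec:finite}

For $q\in(2,4]$ and $K\ge2$, let $\cM_{q,K}$ be the class of distributions with $\E|X-\E X|^q\le K\,\Var(X)^{q/2}$ and finite positive variance. Put $\alpha=1-2/q$. The Gaussian, Laplace and Gamma classes lie in $\cM_{4,K}$ with $K=3$, $6$ and $3+6/\gamma$ respectively.

\begin{theorem}[Finite-budget upper bound]\label{thm:finite}
There is a constant $C_{q,K}$ such that, for all $T\ge C_{q,K}\,d\log d$, a three-batch policy depending only on $(q,K,d,T)$ satisfies
\[
\Reg(\pi,D)\le CK^{2/q}\sum_{k=1}^d\nu_k\Bigl(\frac{\log(1/\nu_k)}{\lambda_kT}\Bigr)^{\alpha}+C_{q,K}\frac{d\log T}{T}
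\]
for every $D\in\cM_{q,K}^d$. Here $\lambda$ and $\nu$ are those of $D$.
\end{theorem}

For $q=4$ the leading term has the same form as \eqref{eq:order}.

\begin{corollary}[Minimax rates]\label{cor:rates}
Let $T\gtrsim d\log d$. If $\cH$ is the Gaussian, Laplace or Gamma class, then
\[
\cV_T(\cH^d)\asymp\sqrt{\frac{d\log d}{T}}.\qquad\text{Moreover,}\qquad
\cV_T(\cM_{q,K}^d)\asymp\Bigl(\frac{d\log d}{T}\Bigr)^{1-2/q}.
\]
All implicit constants depend only on the class.
\end{corollary}

\subsection{Comparison with the Earlier Lower Bound}\label{sec:gap}

Put $z_k=(\Het_k/V_k)^{1/2}$, so that \eqref{eq:old} has order $\sqrt d\,\|z\|_2/\sqrt T$. We have $\Het_k\le\nu_k^2/\lambda_k$, because $1-\lambda_k^2/\|\lambda\|_2^2\le\min\{1,(1-\lambda_k)^2/\lambda_k^2\}$. Therefore
\[
\cC_\rho(\sigma)\gtrsim\sum_kz_k\sqrt{\log(1/\nu_k)}.
\]
Whenever $\|z\|_1\asymp\sqrt d\,\|z\|_2$, this recovers the order in \eqref{eq:old} and adds the logarithms. The gain is unbounded even for two Gaussian arms, as $\lambda_1\to0$. When $\|z\|_1$ is much smaller than $\sqrt d\,\|z\|_2$, inequality \eqref{eq:old} can fail.

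\begin{proposition}\label{prop:counter}
For the Gaussian class, \eqref{eq:old} does not hold with a constant $C>0$ independent of $d$. This is so even if $\epsilon(\rho,\tau)$ is allowed to depend on $d$ and $\sigma$.
\end{proposition}

The gap in the earlier proof lies in its Representation Design lemma. That lemma averages over a random rotation while treating the decoded label as independent of the rotation. The instance depends on the rotation, and hence so does the law of that label.

\section{Proof Outline}\label{sec:outline}

\paragraph{Overview.} We draw the arms independently from a prior and bound the posterior cost of the best decision. Two difficulties arise. The maximum couples the arms, and the policy decides how much information to gather on each arm.

\textbf{(i) Separating the arms.} For an allocation $a$, the excess risk is a multiple of $\max_ky_k-\langle a,y\rangle$, where $y_k$ is proportional to $\sigma_k^2/a_k$. This is at most a sum of $d$ newsvendor losses, in which arm $k$ pays $1-a_k$ per unit of shortage and $a_k$ per unit of surplus. When the $y_k$ are independent, we show that its expectation is at least half the sum of the optimal newsvendor costs. Under the posterior they are independent.

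\textbf{(ii) Limiting the information.} We give the learner $2\lambda_kT$ draws from arm $k$ for free. A learner who takes more has wasted at least as much budget as the arm contributes to the lower bound. This is why no tolerance $\tau$ is needed.

\textbf{From the two ideas to the bounds.} With a two-point prior, each newsvendor problem becomes a test whose errors have weights $\lambda_k$ and $1-\lambda_k$. Such a test stays hard until the divergence reaches order $\log(1/\nu_k)$, which gives Theorem~\ref{thm:main}(b). For part (a), finite curvature makes the family Lipschitz in Hellinger distance, and hence differentiable at almost every point. At such a point the limit experiment is Gaussian, and its posterior cost is \eqref{eq:F}. The policies use the corresponding safety margins.

\section{Conclusions}

When the variance can be estimated efficiently, the local minimax regret is $\cC(\sigma)/\sqrt T$ to first order. The lower bound holds for every class, but we do not claim that it is attained without Assumption~\ref{as:eff}. The exact constant is proved for fixed $d$. When $d$ grows with $T$, our worst-case bounds match up to constant factors. Two further questions remain: whether Corollary~\ref{cor:bal} is tight at all intermediate radii, and whether the term $d\log T/T$ in Theorem~\ref{thm:finite} can be reduced.

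\appendix

\section{Proof of Theorem~\ref{thm:main}}

Each arm carries an infinite i.i.d.\ sequence, and its $i$-th pull reveals the $i$-th term. The policy's randomness is an independent seed. Lemmas~\ref{lem:sep}, \ref{lem:reg} and~\ref{lem:test} are proved in Appendix~\ref{app:tech}.

\subsection{Separating the Arms}

For $a\in\Delta_d^\circ$ and $y\in\R^d$, let $L_a(y)=\max_ky_k-\langle a,y\rangle\ge0$. Then $\cF(\lambda,s)=\min_b\E L_\lambda(sZ-b)$. Since $\max_ky_k\le\sum_k(y_k)_+$,
\begin{equation}\label{eq:pin}
L_a(y)\le\sum_k\bigl[(1-a_k)(y_k)_++a_k(y_k)_-\bigr].
\end{equation}
For an integrable variable $Y$ with quantile function $F_Y^{-1}$, put
\[
g_Y(t)=\int_{1-t}^1\bigl(F_Y^{-1}(u)-\E Y\bigr)\,du,\qquad 0\le t\le1.
\]
This function is concave, vanishes at $0$ and $1$, and is unchanged when a constant is added to $Y$. For $c\ge0$, direct integration gives
\begin{equation}\label{eq:g}
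g_{cZ_1}(t)=c\,\cI(t),\qquad g_{cX}(t)=c\min\{t(1-p),(1-t)p\}\quad\text{if }X\sim\mathrm{Bernoulli}(p).
\end{equation}

\begin{lemma}[Separation]\label{lem:sep}
If $Y_1,\dots,Y_d$ are independent and integrable and $a\in\Delta_d^\circ$, then
\[
\frac12\sum_kg_{Y_k}(a_k)\le\inf_{b\in\R^d}\E L_a(Y-b)\le\sum_kg_{Y_k}(a_k).
\]
\end{lemma}

\begin{lemma}[Regularity]\label{lem:reg}
The objective in \eqref{eq:F} is nondecreasing in each $s_k$. It has minimizers with smallest entry $0$, and these satisfy $b_k\le\|s\|_1/\lambda_k$. The function $\cF$ is continuous on $\Delta_d^\circ\times[0,\infty)^d$, and limits of minimizers are minimizers.
\end{lemma}

\subsection{Reduction to One-arm Tests}

\begin{lemma}[Reduction]\label{lem:red}
Let $P_k,Q_k$ have variances $\sigma_k^2$ and $(1+r_k)\sigma_k^2$ with $0\le r_k\le1/2$, and put $\Lambda=\sum_k\lambda_kr_k$ and $N_k=\lfloor2\lambda_kT\rfloor$. Draw $x_k\sim\mathrm{Bernoulli}(p_k)$ independently and run any policy on $D^x$. There is a random variable $\tilde L\ge0$ such that
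\begin{equation}\label{eq:trunc}
\frac{R}{R^\star}-1\ge\frac23\tilde L,\qquad \tilde L\le2\Lambda+2\sum_kr_kx_k,
\end{equation}
and
\begin{equation}\label{eq:assouad}
\E\tilde L\ge\frac19\sum_kr_k\int\min\bigl\{\lambda_k(1-p_k)\,dP_k^{\otimes N_k},\ (1-\lambda_k)p_k\,dQ_k^{\otimes N_k}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $a=n/T$ and $\mathcal A=\{\max_k\lambda_k/a_k\le1+2\Lambda\}$. If some $a_k=0$, then $\mathcal A$ fails and $R=\infty$. Otherwise put $y_k=\lambda_k(1+r_kx_k)/a_k$. Then $\langle a,y\rangle\in[1,1+\Lambda]\subset[1,3/2]$ and
\[
R/R^\star-1=L_a(y)/\langle a,y\rangle\ge\tfrac23L_a(y).
\]
Define $\tilde L=L_a(y)$ on $\mathcal A$ and $\tilde L=\Lambda$ off $\mathcal A$. Off $\mathcal A$ we have $L_a(y)\ge(1+2\Lambda)-(1+\Lambda)=\Lambda$. On $\mathcal A$ we have $L_a(y)\le(1+2\Lambda)(1+\max_kr_kx_k)-1$. Since $\Lambda\le1/2$, this proves \eqref{eq:trunc}.

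\emph{Step 2: the posterior.} Let $\mathcal O$ be the $\sigma$-field generated by the seed, the transcript, and the first $\max\{n_k,N_k\}$ draws of each arm $k$. Each choice of arm is a function of the seed and earlier draws. The likelihood of $x$ is therefore a product of one factor per arm, and the $x_k$ are independent given $\mathcal O$. Let $\hat p_k$ be the posterior probability of $x_k=1$ given only the first $N_k$ draws of arm $k$. On $\{a_k\le2\lambda_k\}=\{n_k\le N_k\}$ it equals the posterior probability given $\mathcal O$. Put
\[
H_k=\min\{\lambda_k(1-\hat p_k),(1-\lambda_k)\hat p_k\}\le\lambda_k .
\]
By Bayes' formula, $\E H_k$ is the $k$-th integral in \eqref{eq:assouad}.

\emph{Step 3: arms that are not oversampled.} On $\mathcal A$ we have $a_j\ge\lambda_j/2$ for all $j$, so $1-a_k\ge(1-\lambda_k)/2$. Apply Lemma~\ref{lem:sep} conditionally on $\mathcal O$ and use \eqref{eq:g}. On $\mathcal A$,
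\[
\E[L_a(y)\mid\mathcal O]\ge\frac12\sum_{k:\,a_k\le2\lambda_k}\frac{\lambda_kr_k}{a_k}\min\{a_k(1-\hat p_k),(1-a_k)\hat p_k\}
\ge\frac18\sum_{k:\,a_k\le2\lambda_k}r_kH_k .
\]

\emph{Step 4: oversampled arms.} Write $L_a(y)=\sum_ka_k(\max_jy_j-y_k)$. Every term is nonnegative, and $\max_jy_j\ge\langle a,y\rangle\ge1$. Hence
\[
L_a(y)\ge\sum_{k:\,a_k>2\lambda_k}\Bigl(a_k-\frac32\lambda_k\Bigr)\ge\sum_{k:\,a_k>2\lambda_k}\frac{\lambda_k}2\ge\sum_{k:\,a_k>2\lambda_k}r_kH_k .
\]
Steps 3 and 4 give $9\,\E[\tilde L\mid\mathcal O]\ge\sum_kr_kH_k$ on $\mathcal A$. Off $\mathcal A$ we have $\tilde L=\Lambda\ge\sum_kr_kH_k$. Taking expectations proves \eqref{eq:assouad}.
\end{proof}

\begin{lemma}[Testing with unequal weights]\label{lem:test}
If $\beta\ge0$ and $\KL(P\|Q)\le(1+\beta)/3$, then $\int\min\{dP,e^\beta dQ\}\ge1/4$.
\end{lemma}

\subsection{Tuning the Prior: Proof of Proposition~\ref{prop:pairs}}

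Let $M=\max_{\|x\|_1\le12m}\Reg(\pi,D^x)$. We apply Lemma~\ref{lem:red} twice. To \emph{freeze} an arm means to take $p_k=r_k=0$ and $Q_k=P_k$ in that lemma.

\paragraph{Step 1: arms with $\lambda_k\le1/2$.} Freeze the arm with $\lambda_k>1/2$, if there is one. For the others choose
\[
\frac{p_k}{1-p_k}=\min\Bigl\{1,\frac{m\lambda_k}{1-\lambda_k}\Bigr\},\qquad\text{so that}\qquad p_k\le\min\{1/2,\,m\lambda_k\}.
\]
The ratio of the two weights in \eqref{eq:assouad} is
\[
e^{\beta_k}:=\frac{(1-\lambda_k)p_k}{\lambda_k(1-p_k)}=\min\Bigl\{\frac{1-\lambda_k}{\lambda_k},\,m\Bigr\}\ge1 .
\]
Since $e(1-\lambda_k)\ge1$, we have $1+\beta_k\ge\ell_k\ge3N_k\KL(P_k\|Q_k)$. By Lemma~\ref{lem:test}, the $k$-th integral is at least $\lambda_k/8$. Thus $\E\tilde L\ge\Lambda/72$, where now $\Lambda=\sum_{k:\lambda_k\le1/2}\nu_kr_k$.

Since $\sum_kp_k\le m$, we have $\E e^{\|x\|_1}\le e^{2m}$. By Markov's inequality, the event $\{\|x\|_1>12m\}$ has probability at most $e^{-9m}$. The same holds conditionally on $x_k=1$, because the other coordinates must then sum to more than $11m$. By \eqref{eq:trunc},
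\[
\E\bigl[\tilde L\,\mathbf 1\{\|x\|_1>12m\}\bigr]\le(2+2m)e^{-9m}\Lambda\le4e^{-9}\Lambda .
\]
As $1/72-4e^{-9}>1/75$, we obtain $M\ge\frac23\E[\tilde L\,\mathbf 1\{\|x\|_1\le12m\}]\ge\Lambda/113$.

\paragraph{Step 2: an arm with $\lambda_k>1/2$.} Freeze all other arms and take $p_k=1/2$, so that $\|x\|_1\le1$. Put $e^\beta=\lambda_k/(1-\lambda_k)$, so that $1+\beta\ge\ell_k$. Lemma~\ref{lem:test}, with the two distributions exchanged, bounds the integral below by $\nu_k/8$. Hence $M\ge\nu_kr_k/108$.

Together the two steps give $\sum_k\nu_kr_k\le221M\le250M$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

If $V_k=\infty$, take $r_k=0$ and any $P_k=Q_k\in\cH$ with variance $\sigma_k^2$. Otherwise fix $v_k>V_k$ and a family as in Definition~\ref{def:vlc} with constant $v_k$. Let $P_k$ and $Q_k$ be its members at $u=0$ and at
\[
u=r_k:=\tfrac15\min\bigl\{\rho_m,\sqrt{\ell_k/(\lambda_kv_kT)}\bigr\}.
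\]
Both divergences are at most $\ell_k/(25\lambda_kT)$, so Proposition~\ref{prop:pairs} applies.

Every $D^x$ lies in $\cB_\rho$. Suppose $\|x\|_1\le12m$, and put $u_k=r_kx_k$ and $\bar u=\langle\lambda,u\rangle\ge0$. Then $\lambda(D^x)/\lambda-\one=(u-\bar u\one)/(1+\bar u)$. Clearly $\|u-\bar u\one\|_2^2\le d\rho_m^2$. Since $u\ge0$ and $d\|\lambda\|_2^2\ge1$, we also have
\[
\|u-\bar u\one\|_2^2\le\|u\|_2^2+d\bar u^2\le2d\|\lambda\|_2^2\|u\|_2^2\le\tfrac{24}{25}\,dm\|\lambda\|_2^2\,\rho_m^2 .
\]
The smaller of the two bounds is at most $\rho^2$, so $D^x\in\cG_\rho$. Letting $v_k\downarrow V_k$ proves the bound for $\cG_\rho$. For $\cB_\rho$ the last verification is unnecessary, and $\rho_m$ can be replaced by $\rho$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We use three standard facts.
\begin{itemize}
\item A Lipschitz map from an interval to a Hilbert space is differentiable almost everywhere \citep[Chapter 5]{BL00}.
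\item If $(Q_t)$ is differentiable in quadratic mean at $0$ with Fisher information $I$, then the log-likelihood ratio of $Q_{h/\sqrt n}^{\otimes n}$ to $Q_0^{\otimes n}$ is $hS_n-h^2I/2+o_P(1)$, where $S_n\Rightarrow N(0,I)$. The same holds along $h_n\to h$ \citep[Theorem 7.2]{vdV98}.
\item Suppose a statistic and a likelihood ratio converge jointly in law to $(U,\Upsilon)$, with $\E\Upsilon=1$. Then the alternatives are contiguous, and under them the statistic converges to the law $A\mapsto\E[\Upsilon\,\mathbf 1\{U\in A\}]$ \citep[Lemma 6.4 and Theorem 6.6]{vdV98}.
\end{itemize}
Let $\cK=\{k:V_k<\infty\}$, which we may assume is nonempty. Each arm outside $\cK$ keeps a fixed law in $\cH$ with variance $\sigma_k^2$. Fix $\eta>0$, and fix $v_k>V_k$ for $k\in\cK$.

\paragraph{Step 1: a nearby regular point.} For $k\in\cK$, take a family $(P_{k,u})$ as in Definition~\ref{def:vlc} with a constant $v_k'<v_k$. Its members are mutually absolutely continuous. Since $\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\|Q)$, the map $u\mapsto(dP_{k,u}/dP_{k,0})^{1/2}$ is Lipschitz into $L^2(P_{k,0})$. It therefore has points of differentiability $u_k$ arbitrarily close to $0$.

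Put $u_k=0$ for $k\notin\cK$, and let $\theta_k^0=(1+u_k)\sigma_k^2$ and $\lambda^0=\theta^0/\|\theta^0\|_1$. We take $u$ so small that $(1+u_k)^2v_k'\le v_k$ for $k\in\cK$, and that $\theta^0$ satisfies both constraints of $\cG_\rho$ strictly. Let $Q_{k,t}$ be the member of the family with variance $(1+t)\theta_k^0$. This family is differentiable in quadratic mean at $t=0$, and $\KL(Q_{k,0}\|Q_{k,t})\le v_kt^2$.

Its Fisher information satisfies $I_k\le2v_k$. Indeed, $S_n$ tends to $N(0,I_k)$ under $t=0$ and to $N(I_k,I_k)$ under $t=n^{-1/2}$. Data processing and weak lower semicontinuity of $\KL$ then give $I_k/2\le v_k$. Attach to each draw an independent $N(t\sqrt{2v_k-I_k},1)$ variable, which the policy ignores. The information per draw is now exactly $2v_k$.

\paragraph{Step 2: a fixed-sample experiment.} For $h\in\R^{\cK}$, extended by zero to $\R^d$, give arm $k\in\cK$ the law $Q_{k,h_k/\sqrt T}$. For fixed $h$ and large $T$, this instance lies in $\cG_\rho$. Consider the data consisting of the seed, all draws of the arms outside $\cK$, and the first $N_k=\lceil(1+\eta)\lambda_k^0T\rceil$ draws of each $k\in\cK$. Its log-likelihood ratio against $h=0$ is
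\[
\langle h,S_T\rangle-\tfrac12\langle h,\Gamma h\rangle+o_P(1),\qquad S_T\Rightarrow N(0,\Gamma),\qquad
\Gamma=\mathrm{diag}\bigl(2(1+\eta)\lambda_k^0v_k\bigr)_{k\in\cK}.
\]

Let $c_0=\liminf_T\sqrt T\,\cV_T(\cG_\rho)$, which we may assume is finite. Choose a subsequence, and policies along it, whose worst-case regret times $\sqrt T$ tends to $c_0$. Let $a=n/T$. Under $h=0$, the nonnegative variable $X=\max_k\lambda_k^0/a_k-1$ has mean $O(T^{-1/2})$. Since $a_j\ge\lambda_j^0(1-X)$ for all $j$ and both vectors sum to one, $|a_k-\lambda_k^0|\le X$. Hence the event $E_T=\{n_k\le N_k\text{ for all }k\in\cK\}$ has probability tending to one, and
\[
U_T=\sqrt T\,(a/\lambda^0-\one)\,\mathbf 1_{E_T}
\]
is tight. Both $E_T$ and $U_T$ are functions of the fixed-sample data: run the policy until it finishes or requests a draw that the data do not contain.

\paragraph{Step 3: passage to the limit.} Along a further subsequence, $(U_T,S_T)\Rightarrow(U,S)$ under $h=0$. Under any fixed $h$, the event $E_T$ still has probability tending to one. The pair then converges to the law $\mathbb P_h$ whose density with respect to $\mathbb P_0$ is $\exp(\langle h,S\rangle-\frac12\langle h,\Gamma h\rangle)$. On $E_T$,
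\[
\frac R{R^\star}=\max_k\frac{1+h_k/\sqrt T}{(1+U_{T,k}/\sqrt T)(1+\langle\lambda^0,h\rangle/\sqrt T)},\qquad\langle\lambda^0,U_T\rangle=0 .
\]
Thus the nonnegative variable $\sqrt T(R/R^\star-1)$ converges in law to $L_{\lambda^0}(h-U)$. By Fatou's lemma,
\[
c_0\ge\E_hL_{\lambda^0}(h-U)\qquad\text{for every }h .
\]

\paragraph{Step 4: a Gaussian prior.} Draw $h\sim N(0,(\eta\Gamma)^{-1})$. Given $(U,S)$, the vector $h$ is Gaussian with covariance $((1+\eta)\Gamma)^{-1}$. Conditionally, $h-U$ therefore has the law of $s'Z-b$ for some vector $b$, where
\[
s_k'=(1+\eta)^{-1}(2\lambda_k^0v_k)^{-1/2}\quad(k\in\cK),\qquad s_k'=0\quad(k\notin\cK).
\]
It follows that $c_0\ge\cF(\lambda^0,s')$. Let $\eta\to0$, then $u\to0$, then $v_k\downarrow V_k$. If all $V_k>0$, Lemma~\ref{lem:reg} gives $c_0\ge\cC_\rho(\sigma)$. If some $V_k=0$, the lower bound diverges by Lemma~\ref{lem:closed}.\qed

\section{Proofs for Section~\ref{sec:upper}}

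Suppose an instance has variances $\theta_k$ and oracle allocation $\lambda$. Let $W_k=\theta_k(1+y_k)>0$ and $\hat a=W/\|W\|_1$. Then
\begin{equation}\label{eq:plug}
\max_k\frac{\lambda_k}{\hat a_k}=\frac{1+\langle\lambda,y\rangle}{1+\min_ky_k}=1+\frac{L_\lambda(-y)}{1+\min_ky_k}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $\theta_k=\sigma_k^2(D_T)$ and $s_k=(w(\sigma_k^2)/\lambda_k)^{1/2}$. In this proof, implicit constants may depend on $d$ and on the sequence $(D_T)$. The first batch guarantees $R/R^\star\le d/\delta$ on every outcome.

\paragraph{Step 1: the first batch.} Let $E=\{\|\tilde\theta/\theta-\one\|_\infty\le\delta\}$. By Assumption~\ref{as:eff}(i) and Chebyshev's inequality, $\Pr(E^c)=O(\delta^{-3}/T)$. So $E^c$ contributes $O(\delta^{-4}/T)=o(T^{-1/2})$ to the regret.

It remains to bound the conditional regret along an arbitrary sequence of first-batch outcomes in $E$, and we may pass to subsequences. Along such a sequence, $\tilde\lambda\to\lambda$, $\tilde s\to s$ and $n_k'/T\to\lambda_k$. By Lemma~\ref{lem:reg}, we may assume that $\tilde b$ converges to a minimizer $b$ for $(\lambda,s)$.

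\paragraph{Step 2: the remaining batches.} Put $y=W/\theta-\one$. Its coordinates are conditionally independent, and
\[
\sqrt T\,y_k=\sqrt T\,(\hat\theta_k/\theta_k-1)(1+\tilde b_k/\sqrt T)+\tilde b_k .
\]
By Assumption~\ref{as:eff}(i), $\sqrt T\,y$ is bounded in $L^2$ for large $T$. We may assume that $-\sqrt T\,y\Rightarrow s'Z-b$ for some $0\le s'\le s$. The event $\{\|y\|_\infty>\delta\}$ contributes $O(\delta^{-3}/T)$ to the regret. On its complement,
\[
\hat a_k\ge\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^2\tilde\lambda_k\ge(1-4\delta)\tilde\lambda_k,
\]
so the third batch can be carried out. There \eqref{eq:plug} gives
\[
R/R^\star-1\le L_{\lambda(D_T)}(-y)/(1-\delta)+O(1/T).
\]
By uniform integrability, the conditional regret times $\sqrt T$ has upper limit at most
\[
\E L_\lambda(s'Z-b)\le\E L_\lambda(sZ-b)=\cF(\lambda,s).
\]
Hence $\limsup_T\sqrt T\,\Reg(\pi_T,D_T)\le\cF(\lambda,s)$.

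\paragraph{Step 3: conclusion.} The sequence $(D_T)$ was arbitrary, so a diagonal argument gives
\begin{equation}\label{eq:unif}
\lim_{\rho\downarrow0}\limsup_{T\to\infty}\sqrt T\sup_{D\in\cB_\rho}\Reg(\pi_T,D)\le\cF(\lambda,s).
\end{equation}
Assumption~\ref{as:eff}(ii) and monotonicity give $\cF(\lambda,s)\le\cC(\sigma)$. Lemmas~\ref{lem:closed} and~\ref{lem:reg} give $\cC_\rho(\sigma)\to\cC(\sigma)$ as $\rho\downarrow0$. Together with Theorem~\ref{thm:main}(a), this proves both $\cF(\lambda,s)=\cC(\sigma)$ and \eqref{eq:exact}.

For the Gaussian, Laplace and Gamma classes, the policy is unaffected by a common rescaling of the arms. Every instance of $\cH_\rho$ can be rescaled into $\cB_\rho$, so \eqref{eq:unif} holds over $\cH_\rho$. It also holds for each permutation of $\sigma$, with the same constant. A uniformly random relabeling of the arms therefore gives a permutation-invariant policy with the same guarantee. For small $\rho$ and large $T$, its regret on $\cH_\rho$ is below $\tau$.\qed

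\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Step 1: the estimator.} Let $X,X'$ be independent with a law in $\cM_{q,K}$ of variance $\theta$. Put $Y=(X-X')^2/2$ and $p=q/2\in(1,2]$. Then $\E Y=\theta$ and
\[
\E|Y/\theta-1|^p\le\E(Y/\theta)^p+1\le2^pK+1\le5K .
\]
For independent centered variables, $\E|\sum_i\xi_i|^p\le2\sum_i\E|\xi_i|^p$ \citep{vBE65}. So the mean $\bar Y$ of $j$ copies satisfies
\[
\E|\bar Y/\theta-1|\le\omega(j):=(10K)^{2/q}j^{-\alpha}.
\]
Let $\mathrm{Med}(B,j)$ be the lower median of $2B$ independent means of this kind, where $B\ge2$. It uses $4Bj$ draws. Let $\zeta=\mathrm{Med}(B,j)/\theta-1$. If $|\zeta|>t\omega(j)$, then at least $B$ of the means deviate by that much. Markov's inequality and a union bound give $\Pr(|\zeta|>t\omega(j))\le(4/t)^B$. Integrating,
\begin{equation}\label{eq:mom}
\Pr(|\zeta|>12\omega(j))\le e^{-B},\qquad\E(|\zeta|-12\omega(j))_+\le12\omega(j)e^{-B},\qquad\E|\zeta|\le14\omega(j).
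\end{equation}

\paragraph{Step 2: the policy.} Let $j_0$ be the least integer with $\omega(j_0)\le1/24$. Put $B_0=\lceil2\log T\rceil$, $n_0=4B_0j_0$ and $T'=T-d(n_0+1)$. If $C_{q,K}$ is large enough, then $T'\ge T/2$.
\begin{enumerate}
\item Compute $\tilde\theta_k=\mathrm{Med}(B_0,j_0)$ for each arm. If some $\tilde\theta_k=0$, finish arbitrarily. Otherwise define $\tilde\lambda$ and $\tilde\nu$ from $\tilde\theta$. Put $\epsilon_k=1$ if $\tilde\lambda_k\le1/2$, and $\epsilon_k=-1$ otherwise.
\item Put $B_k=\max\{2,\lceil\log(1/\tilde\nu_k)\rceil\}$ and $j_k=\lfloor\tilde\lambda_kT'/(12B_k)\rfloor$. If $j_k\ge1$, compute $\hat\theta_k=\mathrm{Med}(B_k,j_k)$ from new draws, and let $W_k$ be the projection of
\[
\hat\theta_k+24\,\epsilon_k\,\omega(j_k)\,\tilde\theta_k
\]
onto $[\frac23\tilde\theta_k,2\tilde\theta_k]$. If $j_k=0$, let $W_k$ be the upper endpoint when $\epsilon_k=1$ and the lower endpoint otherwise.
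\item With $\hat a=W/\|W\|_1$, bring the count of arm $k$ up to $n_0+\lceil T'\hat a_k\rceil$. Spend leftover pulls arbitrarily.
\end{enumerate}
The last batch can be carried out, because $T'\hat a_k\ge T'\tilde\lambda_k/3\ge4B_kj_k$ and the counts sum to at most $T$.

\paragraph{Step 3: the regret.} Let $\theta_k$ be the true variances and $E=\{\|\tilde\theta/\theta-\one\|_\infty\le1/2\}$. By \eqref{eq:mom}, $\Pr(E^c)\le d/T^2$. Since $R/R^\star\le T$, the event $E^c$ contributes at most $d/T$.

Condition on a first batch in $E$. Then $\theta_k\in[\frac23\tilde\theta_k,2\tilde\theta_k]$. The ratios $\tilde\lambda_k/\lambda_k$, $(1-\tilde\lambda_k)/(1-\lambda_k)$ and $\tilde\nu_k/\nu_k$ lie in $[1/3,3]$. Also $y_k:=W_k/\theta_k-1\in[-2/3,2]$. By \eqref{eq:plug} and \eqref{eq:pin},
\[
\frac R{R^\star}-1\le\frac T{T'}\bigl(1+3L_\lambda(-y)\bigr)-1
\le\frac{2d(n_0+1)}T+6\sum_k\bigl[3\tilde\nu_k(\epsilon_ky_k)_++(\epsilon_ky_k)_-\bigr].
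\]

Suppose $j_k\ge1$. Before projection, $\epsilon_ky_k$ equals $\epsilon_k(\hat\theta_k/\theta_k-1)$ plus a number in $[12\omega(j_k),36\omega(j_k)]$. Projection onto an interval containing $\theta_k$ increases neither its positive part nor its negative part. By \eqref{eq:mom} and $e^{-B_k}\le\tilde\nu_k$, the $k$-th bracket has expectation at most $(3\cdot50+12)\,\tilde\nu_k\,\omega(j_k)$. Moreover $j_k\ge\tilde\lambda_kT/(48B_k)$.

Suppose $j_k=0$. Then $\epsilon_ky_k\in[0,2]$, so the bracket is at most $6\tilde\nu_k$. In this case $48B_k/(\tilde\lambda_kT)\ge1$.

In both cases the expectation is at most $CK^{2/q}\,\tilde\nu_k\,(B_k/(\tilde\lambda_kT))^\alpha$. Finally, $B_k\le C\log(1/\nu_k)$ because $\nu_k\le1/2$, and $n_0\le Cj_0\log T$. Summing over $k$ proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

\paragraph{Upper bounds.} We apply Theorem~\ref{thm:finite}. We have $\log(1/\lambda_k)\le\log d+1/(d\lambda_k)$ and $0<\alpha\le1/2$. By concavity,
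\[
\sum_k\lambda_k^{1-\alpha}\log^\alpha(1/\lambda_k)\le(\log d)^\alpha\sum_k\lambda_k^{1-\alpha}+d^{-\alpha}\sum_k\lambda_k^{1-2\alpha}\le(d\log d)^\alpha+d^\alpha .
\]
This handles the arms with $\lambda_k\le1/2$. An arm with $\lambda_k>1/2$ adds at most $T^{-\alpha}$ to the sum in the theorem. Writing $T=t\,d\log d$ with $t\ge1$, we also have
\[
d\log T/T\le C(1+\log t)/t\le C't^{-\alpha}.
\]

\paragraph{Lower bounds.} Take equal variances and $m=d$, so that $\ell_k=\log d$. For the Gaussian, Laplace and Gamma classes, $\VLC_{1/2}$ is finite by \eqref{eq:kl} below. Theorem~\ref{thm:main}(b) on $\cB_{1/2}$ gives the claim.

For $\cM_{q,K}$, let $\varepsilon=d\log d/(12T)\le1/12$. Let $P$ be uniform on $\{\pm1\}$, and let
\[
Q=(1-\varepsilon)P+\varepsilon\,\mathrm{Unif}\{\pm A\},\qquad A^2=1+\varepsilon^{\alpha-1}/2\le\varepsilon^{-2/q}.
\]
The inequality holds because $\varepsilon^{\alpha-1}=\varepsilon^{-2/q}\ge2$. Then $\Var(Q)=1+\varepsilon^\alpha/2$ and $\E_Q|X|^q\le2$, so $P,Q\in\cM_{q,K}$. Also $\KL(P\|Q)=-\log(1-\varepsilon)\le2\varepsilon=d\log d/(6T)$. Proposition~\ref{prop:pairs} gives $\cV_T(\cM_{q,K}^d)\ge\varepsilon^\alpha/500$.\qed

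\subsection{Proof of Proposition~\ref{prop:counter}}

Let $d\ge3$. Take $\lambda_k=d^{-3}$ for $k\ge3$, and $\lambda_1=\lambda_2$. Then $\sum_k\Het_k\ge\lambda_1\ge1/4$. Fix $\rho\le1/2$ and $\tau>0$ so small that $\epsilon(\rho,\tau)\le1/2$. The Gaussian curvature $\VLC_\rho$ is at most a universal constant by \eqref{eq:kl}. So \eqref{eq:old} would give $\cV_{\rho,\tau}(\sigma)\ge c\sqrt{d/T}$ for all large $T$.

Every $D\in\cH_\rho$ has $\lambda_k(D)\le2d^{-3}$ for $k\ge3$. For any allocation,
\[
\nu_k\sqrt{\log(1/\nu_k)/\lambda_k}\le\sqrt{\nu_k\log(1/\nu_k)}\le C\nu_k^{1/3}.
\]
Theorem~\ref{thm:finite} with $q=4$ and $K=3$ therefore bounds the regret on $\cH_\rho$ by $C/\sqrt T+Cd\log T/T$. The bound is preserved under a random relabeling of the arms, and it is below $\tau$ for large $T$. Hence $\limsup_T\sqrt T\,\cV_{\rho,\tau}(\sigma)\le C$. This is a contradiction when $d$ is large.\qed

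\section{Proof of Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For the upper bound take $b_k=F_{Y_k}^{-1}(1-a_k)$. The $k$-th term of \eqref{eq:pin} at $Y-b$ then has expectation $\E(Y_k-b_k)_+-a_k(\E Y_k-b_k)=g_{Y_k}(a_k)$.

For the lower bound we may take $b=0$, since shifts do not change $g_{Y_k}$. Write $Y_k=F_{Y_k}^{-1}(U_k)$ with independent uniform variables $U_k$, and put $t_k=\sum_{j\ge k}a_j$. Let $J$ be the first index $k$ with $U_k\ge1-a_k/t_k$. It exists because $a_d=t_d$. The event $\{J\ge k\}$ is independent of $U_k$ and has probability $\prod_{j<k}t_{j+1}/t_j=t_k$. Hence $\Pr(J=k)=a_k$, and
\[
\E L_a(Y)\ge\E Y_J-\langle a,\E Y\rangle=\sum_k\E\bigl[(Y_k-\E Y_k)\mathbf 1\{J=k\}\bigr]=\sum_kt_k\,g_{Y_k}(a_k/t_k).
\]
The point $a_k/t_k$ lies in $[a_k,1]$. Concavity and $g_{Y_k}(1)=0$ give
\[
t_k\,g_{Y_k}(a_k/t_k)\ge\frac{t_k-a_k}{1-a_k}\,g_{Y_k}(a_k)=\frac{\sum_{j>k}a_j}{1-a_k}\,g_{Y_k}(a_k).
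\]
Scanning in the reverse order gives the same bound with $\sum_{j<k}a_j$ in the numerator. The two coefficients sum to one, so averaging the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Apply Lemma~\ref{lem:sep} and \eqref{eq:g} with $Y_k=s_kZ_k$. The function $\cI$ is continuous and positive on $(0,1)$, is symmetric about $1/2$, and satisfies $\cI(t)\sim t\sqrt{2\log(1/t)}$ as $t\downarrow0$. So $\cI(\lambda_k)\asymp\nu_k\sqrt{\log(1/\nu_k)}$, which gives \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The objective is convex and even in each $s_k$, and hence nondecreasing for $s_k\ge0$. It is unchanged when a constant is added to all $b_k$. If $\min_kb_k=0$, the expected maximum is nonnegative, so the objective is at least $\langle\lambda,b\rangle$. At $b=0$ it is at most $\|s\|_1$. The minimization can thus be restricted to $0\le b_k\le\|s\|_1/\lambda_k$. These sets are compact and locally uniformly bounded in $(\lambda,s)$. The remaining claims follow from joint continuity of the objective.
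\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If the conclusion fails, some event $E$ has $P(E^c)+e^\beta Q(E)<1/4$. By data processing,
\[
\KL(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge\frac34(\beta+\log4)-\log2=\frac34\beta+\frac{\log2}2>\frac{1+\beta}3 .
\]
This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
\emph{Condition (i).} In the first three rows, the law of $\hat\theta_n/\theta$ does not depend on the member of the class. For Gaussians it is that of $\chi^2_{n-1}/n$, which gives $w=2$.

In the Gamma and Laplace rows, $\hat\theta_n/\theta=M_n^2$. For Gamma laws, $M_n=\bar X/\E X$ and $\sqrt n(M_n-1)\Rightarrow N(0,1/\gamma)$. For a Laplace law with center $\mu$ and scale $b$, we have $M_n=\frac1{nb}\sum_i|X_i-\bar X|$. Replacing $\bar X$ by $\mu$ changes $M_n$ by at most $|\bar X-\mu|/b$. The change is also $o_P(n^{-1/2})$, because $\mu$ is the median \citep[Example 19.25]{vdV98}. Since $|X-\mu|/b$ is standard exponential, $\sqrt n(M_n-1)\Rightarrow N(0,1)$. In both rows $\sqrt n(M_n-1)$ is bounded in $L^4$. So $\sqrt n(M_n^2-1)$ is bounded in $L^2$, and the delta method gives the stated $w$.

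For a law on $[0,1]$ with mean $\mu$,
\[
\hat\theta_n=\frac1n\sum_i(X_i-\mu)^2-(\bar X-\mu)^2 .
\]
The last term is $O(1/n)$ in $L^2$, uniformly over the class. The summands are bounded, so the Lindeberg theorem applies along any sequence of laws for which their variance converges. With $\mu_4$ the fourth central moment,
\[
2\mu_4+6\theta^2=\E(X-X')^4\le\E(X-X')^2=2\theta .
\]
Hence $(\mu_4-\theta^2)/\theta^2\le(1-4\theta)/\theta$.

\emph{Condition (ii).} In the first three rows, fix the location and vary the scale. With $t=(1+u)/(1+u')$, the divergence $\KL(P_u\|P_{u'})$ equals
\begin{equation}\label{eq:kl}
\tfrac12(t-1-\log t),\qquad\sqrt t-1-\log\sqrt t,\qquad\gamma\bigl(\sqrt t-1-\log\sqrt t\bigr)
\end{equation}
for the Gaussian, Laplace and Gamma classes respectively. After division by $(u-u')^2$, these are bounded for $|u|,|u'|\le1/2$. They tend to $1/4$, $1/8$ and $\gamma/8$ as $u,u'\to0$.

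In the last row use Bernoulli laws with parameter below $1/2$. Their divergence is $(p-p')^2/(2\bar p(1-\bar p))$ for some $\bar p$ between $p$ and $p'$. With $\theta=p(1-p)$ we have $(d\theta/dp)^2=1-4\theta$, so the limiting ratio is $\theta/(2(1-4\theta))$. In every row the limit is $1/(2w(\theta))$.
\end{proof}

\end{document}
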